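\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.8in]{geometry}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\bar d}
\newcommand{\dmin}{d_{\min}}
\newcommand{\uT}{\underline{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Pun}{P_{\mathrm{un}}}
\newcommand{\Pnor}{P_{\mathrm{nor}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{\bf Strong Consistency of Graph Laplacians\\ at All Densities and in the Critical Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deng, Ling and Strohmer proved that unnormalized and normalized spectral clustering recover the two-community stochastic block model exactly when $p=\alpha\log n/n$, $q=\beta\log n/n$ and $\sqrt\alpha-\sqrt\beta>\sqrt2$. We treat arbitrary sequences $0\le q<p\le1$. We prove that the normalized method is strongly consistent if and only if some estimator is. The same holds for the unnormalized method when $1-q=\Omega(\log^3n/n)$, and this order is sharp. In denser graphs a node of low degree can make the unnormalized method fail although recovery is possible, and we identify the exact additional condition whenever $n(1-p)\to\infty$. We also compute success probabilities in the critical window. For edge probabilities bounded away from $0$ and $1$, they are $\exp(-\sqrt e\,\Lambda)+o(1)$ for the normalized method and $\exp(-(e+e^{-1})\Lambda)+o(1)$ for the unnormalized method. Here $\Lambda$ is the expected number of nodes without a majority of neighbors in their own community.
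\end{abstract}

\section{Introduction}

Splitting a graph according to the signs of its Fiedler vector is one of the oldest methods of community detection. It has no tuning parameter and no refinement stage. The only choice left to the user is whether to normalize the Laplacian, and the stochastic block model is the standard setting in which to compare the two options.

Let $n=2m$, and let $z\in\{\pm1\}^n$ have $m$ entries of each sign. In the model $\mathcal G(n,p,q)$ the adjacency matrix $A$ is symmetric. Its entries $A_{ij}$, $i\le j$, are independent Bernoulli variables, with mean $p$ if $z_i=z_j$ and mean $q$ otherwise. The parameters $0\le q<p\le 1$ may depend on $n$ in any way. As in \cite{DLS}, the model includes loops, which have no effect on the unnormalized Laplacian. An estimator is \emph{strongly consistent} if it returns $\pm z$ with probability $1-o(1)$.

Deng, Ling and Strohmer \cite{DLS} showed that both methods are strongly consistent when $p=\alpha\log n/n$ and $q=\beta\log n/n$ for constants with $\sqrt\alpha-\sqrt\beta>\sqrt2$. Their theorem concerns one density regime, stays strictly above the threshold, and does not distinguish the two Laplacians. This paper asks for which sequences $(p,q)$ each method is strongly consistent, and how likely each is to succeed at the threshold itself.

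\subsection{Related work and our contributions}

Let $X\sim\Bin(m,p)$ and $Y\sim\Bin(m,q)$ be independent. Our results are stated in terms of
\begin{equation}\label{eq:LG}
\Lambda=n\,\PP(X\le Y),\qquad \Gamma=n\,\PP(X+Y\le nq).
\end{equation}
Thus $\Lambda$ is the expected number of nodes without a majority in their own community. The number $\Gamma$ is the expected number of nodes whose degree is at most $nq$, the second eigenvalue of the expected Laplacian.

The threshold for logarithmic degrees was found in \cite{ABH,MNS}. Mossel, Neeman and Sly \cite{MNS} proved for all sequences that strong consistency is possible if and only if $\Lambda\to0$. Their algorithm follows a spectral step by two refinement stages. Zhou \cite{Zhou} comes within a constant factor of the oracle error by a likelihood refinement of a spectral representation, when $p\asymp q$ and $np^2=O(1)$.

The guarantees for unrefined spectral methods are less precise. Abbe, Fan, Wang and Zhong \cite{AFWZ} handle the adjacency matrix under the same condition as \cite{DLS}. Zhang \cite{Zhang} determines the error exponent of clustering with a trimmed adjacency matrix up to a factor $1+o(1)$, for $q\asymp p\le1/10$. For Laplacians, the papers \cite{SWZ,Lei,BJK} cover more general models, under conditions that are not sharp in the constant. We are not aware of an earlier result that reaches the condition $\Lambda\to0$ for either Laplacian.

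We prove the following.
\begin{enumerate}[(1)]
\item The unnormalized method is strongly consistent if $\Lambda+\Gamma\to0$. If $n(1-p)\to\infty$, this condition is also necessary. It reduces to $\Lambda\to0$ when $1-q=\Omega(\log^3n/n)$ (Theorem~\ref{thm:un}).
\item The normalized method is strongly consistent if and only if $\Lambda\to0$, with no assumption on $p$ and $q$ (Theorem~\ref{thm:nor}).
\item Suppose $\Lambda=O(1)$ and $\min(p,1-q)\gg\log n/n$. Then the unnormalized and normalized methods succeed with probabilities
\[
\exp(-e\Lambda-\Gamma/e)+o(1)\qquad\text{and}\qquad\exp(-\sqrt e\,\Lambda)+o(1),
\]
respectively. We give corresponding formulas for $p,q\asymp\log n/n$ (Theorem~\ref{thm:window}).
\end{enumerate}
In particular, the theorem of \cite{DLS} extends to the boundary $\sqrt\alpha-\sqrt\beta=\sqrt2$, $\beta>0$. On the other hand, for $p=1-\log n/n$ and $q=1-7\log n/n$ the success probability tends to one for the normalized method and to zero for the unnormalized method.

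Several ideas come from earlier work. The combination of leave-one-out vectors with row concentration is from \cite{AFWZ,DLS}. The observation that nodes with a small majority are few and poorly connected, and the use of shifted binomial tails, are from \cite{MNS}. Von Luxburg, Belkin and Bousquet \cite{LBB} showed, for similarity graphs, that unnormalized clustering can become unreliable once the eigenvalues reach the range of the degrees. Sarkar and Bickel \cite{SB} showed that normalization changes the spread of eigenvector entries by a constant factor. The extreme eigenvalue of a random Laplacian is governed by its extreme diagonal entry \cite{Ban}, up to a shift identified in \cite{CLOAP,CLO}. That shift is one ingredient of the factor $1/e$ above.

\subsection{Organization of the paper}
Section~\ref{s:prelim} describes the two methods and the tools we quote. Section~\ref{s:main} states the results, Section~\ref{s:ex} gives examples, and Section~\ref{s:proofs} contains the proofs.

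\subsection{Notation}
We set
\begin{gather*}
\ell=\log n,\qquad \bd=m(p+q),\qquad \mu=m(p-q),\qquad \tau=\mu/\ell,\qquad \rho=\min(p,1-q),\\
\sigma_p^2=mp(1-p),\qquad\sigma_q^2=mq(1-q),\qquad\sigma^2=\sigma_p^2+\sigma_q^2 .
\end{gather*}
Node $i$ has $X_i$ neighbors in its own community and $Y_i$ in the other. Its degree is $d_i=X_i+Y_i$ and its \emph{margin} is $N_i=X_i-Y_i$. We write $\dmin=\min_id_i$, $N=X-Y$ and $F(x)=\PP(X+Y\le x)$. With $\one$ the all-ones vector, let
\[
A^*=\EE A=\tfrac{\bd}{n}\one\one^\top+\tfrac{\mu}{n}zz^\top,\qquad W=A-A^*,\qquad\delta=W\one,\qquad\Delta=\diag(\delta).
\]
Every entry of $W$ has variance at most $\rho$. The $i$th row of $W$ is $W_{i\cdot}$, and $x_S$ is the restriction of a vector $x$ to $S$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The variable $Z$ is standard normal, with distribution function $\Phi$.

The letters $c,C$ denote positive constants that do not depend on $n$. Bounds written with $O(\cdot)$ or $o(\cdot)$ are deterministic, and are uniform in the node indices and in the parameter $\nu$ introduced below. The symbol $O_P$ denotes a bound in probability. A statement holds \emph{whp} if it has probability $1-o(1)$. It holds \emph{whp on} an event if the probability that the event occurs and the statement fails is $o(1)$.

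\section{Preliminaries}\label{s:prelim}

\subsection{The Laplacian and spectral clustering}
Let $D=\diag(d_i)$ and $L=D-A$. Put $B=I$ for the unnormalized method and $B=D/\bd$ for the normalized method. A \emph{Fiedler vector} is a minimizer $u$ of $x^\top Lx/x^\top Bx$ subject to $\one^\top Bx=0$. It satisfies $Lu=\lambda_2Bu$, where $\lambda_2$ is the second smallest eigenvalue of the pair $(L,B)$. The factor $1/\bd$ does not affect $u$.

A method \emph{succeeds} if $B$ is invertible and every Fiedler vector has $\sgn(u)=\pm z$. The two success probabilities are denoted by $\Pun$ and $\Pnor$.

We parametrize eigenvalues by $\nu=\bd-\lambda$. Let $\theta=\theta(\nu)$ be $1$ for the unnormalized method and $\nu/\bd$ for the normalized method. In both cases
\begin{equation}\label{eq:pencil}
L-\lambda B=\nu I+\theta\Delta-W-A^*.
\end{equation}
With $\theta_0=\theta(\mu)$, define
\begin{equation}\label{eq:phi}
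\phi=\frac{(W-\theta_0\Delta)z}{\mu},\qquad V=(1-\theta_0)^2\sigma_p^2+(1+\theta_0)^2\sigma_q^2,\qquad\nu_0=\mu+\frac V\mu .
\end{equation}
The vector $\phi$ is the first-order correction to $z$, and each $\mu\phi_j$ has variance $V$.

\subsection{Probabilistic tools}
\begin{theorem}[{\cite[Theorem 2.5]{MNS}}]\label{thm:MNS}
Let $z$ be a uniformly random balanced labeling. For any sequences $p,q$, a strongly consistent estimator exists if and only if $\Lambda\to0$.
\end{theorem}
The model in \cite{MNS} has no loops, but loops carry no information about $z$. Both of our methods are invariant under relabeling of the nodes, so $\Lambda\to0$ is necessary for each of them.

Besides the inequalities of Bernstein and Harris and the Riesz--Thorin theorem, we use the following facts.
\begin{lemma}\label{lem:tools}
\begin{enumerate}[(i)]
\item \cite[Theorem 5.2]{LR} Let $A$ be the adjacency matrix of a graph with independent edges of probability at most $d/n$, where $d\ge c\log n$. Then $\|A-\EE A\|\le C\sqrt d$ whp.
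\item (Local limit theorem, see \cite{Pit}.) If $U$ is a sum of independent Bernoulli variables and has variance $s^2$, then $\sup_k|s\,\PP(U=k)-\Phi'((k-\EE U)/s)|\le C/s$.
\item Let $U$ be the sum of $k$ values drawn without replacement from $x_1,\dots,x_m$, where $\sum x_j=0$. For convex $g$, the mean $\EE g(U)$ is at most its value for sampling with replacement \cite[Theorem 4]{Hoe}. With $f=k/m$ and $s^2=f(1-f)\|x\|^2$, one has \cite{Hog}
\[
\sup_y|\PP(U\le sy)-\Phi(y)|\le\frac{C\sum_j|x_j|^3}{\sqrt{f(1-f)}\,\|x\|^3}.
\]
\end{enumerate}
\end{lemma}

\section{Main results}\label{s:main}

The sign of $z_iu_i$ is that of the margin $N_i$ plus a correction. In \cite{DLS} the correction is shown to be $o(\mu)$. At the threshold, a shift of order $\tau=\mu/\log n$ already changes the tail of the margin by a constant factor. We therefore need the correction up to $o(\tau)$. In the critical window it turns out to be asymptotically Gaussian, with standard deviation of order $\tau$.

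The unnormalized Laplacian presents a second difficulty. The gap $\dmin-\lambda_2$ can also be of order $\tau$, and then a few entries of $u$ are larger than the rest by a factor $\log n$. For this reason we replace the Davis--Kahan theorem by estimates in a norm weighted by $d_j-\lambda$.

Sections~\ref{s:conc} and~\ref{s:pert} develop these estimates under the standing assumption $\Lambda=O(1)$. The main theorems are in Sections~\ref{s:strong} and~\ref{s:window}.

\subsection{Concentration and weak nodes}\label{s:conc}

\begin{lemma}\label{lem:regimes}
We have $2\mu\le n\rho\le C\mu\tau$, and so $\tau\ge c$. Every subsequence has a further subsequence in one of the following regimes:
\begin{itemize}
\item[] {\bf (R0)} $n\rho=o(\mu\tau)$;
\item[] {\bf (R1)} $n\rho\asymp\mu\tau$ and $\tau\to\infty$;
\item[] {\bf (R2)} $np/\ell\to\alpha$ and $nq/\ell\to\beta$;
\item[] {\bf (R3)} $n(1-q)/\ell\to\alpha$ and $n(1-p)/\ell\to\beta$.
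\end{itemize}
In (R1), $p\sim q$, $1-p\sim1-q$ and $\sigma_p^2\sim\sigma_q^2\asymp\mu\tau$. In (R2) and (R3), $\beta\ge0$, $\sqrt\alpha-\sqrt\beta\ge\sqrt2$ and $\tau\asymp1$.
\end{lemma}

All our limit statements can be checked along subsequences, so we always work in one regime. Define
\[
b=\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad\tilde p=\frac{\sqrt{pq}}b,\qquad t=\frac12\log\frac{p(1-q)}{q(1-p)} .
\]

\begin{lemma}\label{lem:tails}
\begin{enumerate}[(i)]
\item In (R0), $\Lambda+\Gamma\le n^{-2}$ for large $n$. In (R2) with $\beta>0$, $nF(nq+c\ell)\to0$. In (R2) with $\beta=0$, $nF(nq+\frac12)\le\Lambda$ for large $n$.
\item In (R1), and in (R2) with $\beta>0$, we have $t\asymp1/\tau$ and, uniformly in $k\in\mathbb Z$,
\[
n\,\PP(N=k)\le(1+o(1))\,\Lambda(1-e^{-t})e^{tk}.
\]
For $k=O(\tau)$ the two sides are asymptotically equal, and $X=m\tilde p+O_P(\sigma)$ given $N=k$.
\item In (R1) and (R3), $F(x+1)\le e^{C/\tau}F(x)+n^{-5}$ for all $x$.
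\item In (R1), $nF(nq+y)\sim\Gamma e^{y\mu/\sigma^2}$ for $y=O(\tau)$, and
\[
\log\frac\Gamma\Lambda=(2q-1+o(1))\frac{\mu^3}{6\sigma^4}+o(1),\qquad\text{where }\ \frac{\mu^3}{\sigma^4}\asymp\Big(\frac{\ell^3}{n\rho}\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

The next lemma is a variant of the row concentration property of \cite{AFWZ}.

\begin{lemma}\label{lem:row}
Fix $r,C_1>0$, and let $x$ be a deterministic vector with $\|x\|^2\le C_1n/\ell$. With probability at least $1-n^{-r}$,
\[
|W_{i\cdot}x|\le C\mu(1+\|x\|_\infty)/\log\ell .
\]
\end{lemma}

Fix a deterministic level $d_*\in[0,nq]$ with $nF(d_*)=O(1)$. The choice $d_*=0$ is always allowed, since $nF(0)\le\Lambda$. For a small constant $\epsilon>0$, the set of \emph{weak nodes} is
\[
S=\{k:\ d_k\le d_*+\epsilon\mu\ \text{ or }\ N_k\le\epsilon\mu\}.
\]
Put $a_j=(|\delta_j|+|(Wz)_j|)/\mu$.

\begin{lemma}\label{lem:good}
If $\epsilon$ is small enough, the following hold whp.
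\begin{enumerate}[label={\bf(G\arabic*)},leftmargin=3.2em]
\item We have $\|W\|^2\le C\mu\tau$, $\|a\|^2\le Cn/\ell$ and $\|a\|_\infty\le C$. At most $ne^{-c\sqrt\ell}$ nodes have $a_j>\ell^{-1/4}$. For all $i$,
\[
\sum_j|W_{ij}|\le C\mu\tau,\qquad\sum_jW_{ij}^2a_j=o(\mu\tau).
\]
\item For $f\in\{\one,z\}$, the numbers $f^\top\Delta z$, $f^\top Wz$ and $\delta^\top\phi$ are $o(n\tau)$. On each community, $\sum\phi_j^2=mV/\mu^2+o(n/\ell)$ and $\sum|\phi_j|^3\le n\ell^{-5/4}$.
\item We have $|S|\le n^{1/100}$, and $S=\emptyset$ in (R0). For all $i$ and all distinct $k,l\in S$,
\[
\sum_{j\in S}|W_{ij}|\le 1_{\{i\notin S\}}+\tau n^{-1/20},\qquad|(W^2)_{kl}|\le\mu\tau n^{-1/20}.
\]
\end{enumerate}
\end{lemma}

\subsection{Eigenvalue and eigenvector perturbation}\label{s:pert}

We first study a linear system in which $\nu$ is a free parameter. Fix a deterministic compact interval $\cI$ on which $|\nu-\mu|\le C\sqrt{\mu\tau}$, and a deterministic floor $d_0\in[0,d_*+\epsilon\mu/2]$. For $\nu\in\cI$ and $f\in\{\one,z\}$, let
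\begin{gather*}
g(x)=\nu+\theta\,(\max(x,d_0)-\bd),\qquad T=\diag(g(d_j)),\qquad\uT=\diag(g(d_j-1)),\\
u^f=\mu(T-W)^{-1}f .
\end{gather*}
If $\dmin\ge d_0$, then $T=\nu I+\theta\Delta$. Let $\mathcal A$ be an event on which, for all $\nu\in\cI$:
\begin{enumerate}[label={\bf(H\arabic*)},leftmargin=3.2em]
\item $\uT_j\ge c\tau$ for all $j$, and $\uT_j\ge c\mu$ whenever $d_j\ge d_*+\epsilon\mu/2$;
\item $\|\uT^{-1/2}W\uT^{-1/2}\|\le1-c$;
\item $|N_k|+|d_k-nq|=o(\mu\uT_k)$ for $k\in S$.
\end{enumerate}

To leave out node $i$, let $W'$ be $W$ without its $i$th row and column, and put
\[
T'=\diag\big(g(d_j-W_{ij})\big)_{j\ne i},\qquad v=\mu(T'-W')^{-1}(f_j)_{j\neq i}.
\]
Set $w^{(i)}_j=v_j-f_j$ if $j\ne i$ and $d_j-W_{ij}>d_*+\frac34\epsilon\mu$, and $w^{(i)}_j=0$ otherwise. (If $T'-W'$ is singular, set $w^{(i)}=0$.) The function $\nu\mapsto w^{(i)}$ is independent of row $i$ of $A$.

\begin{theorem}\label{thm:entry}
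Whp on $\mathcal A$, for all $\nu\in\cI$ there are numbers $\Sigma_i\ge cT_i$, not depending on $f$, with the following properties.
\begin{enumerate}[(i)]
\item For all $i$, $\Sigma_iu^f_i=\mu f_i+(Wf)_i+o(\mu)$. Also $\|u^f\|_\infty\le C\ell$ and $\|u^f-f\|^2\le Cn/\ell$.
\item We have $z^\top u^z=n\nu_0/\nu+o(n/\ell)$ and $\one^\top Bu^z=o(n/\ell)$.
\item For $f=z$ and $i\in S$,
\[
z_i\Sigma_iu_i^z=(1+O(1/\mu))N_i+z_iW_{i\cdot}w^{(i)}+o(\tau).
\]
\end{enumerate}
\end{theorem}

The next theorem identifies the Fiedler vector with a solution of this system. In it we take $d_*=nq$ if the method is unnormalized or the regime is (R2), and $d_*=0$ otherwise. We take $d_0=nq+\frac12$ in (R2) with $\beta=0$, and $d_0=0$ otherwise.

\begin{theorem}\label{thm:fiedler}
Consider one of the following cases.
\begin{enumerate}[(a)]
\item $\Lambda\to0$ and, if the method is unnormalized, also $\Gamma\to0$.
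\item Either method in (R2) with $\beta>0$, or the normalized method in (R1).
\item The unnormalized method in (R1) with $\Gamma=O(1)$, on the event $\dmin>nq-(1-\kappa)\sigma^2/\mu$, where $\kappa\in(0,1)$ is fixed.
\end{enumerate}
Then whp $\dmin\ge d_0$, and (H1)--(H3) hold on $\cI=[\nu_0-c\tau,\nu_0+c\tau]$. Moreover, whp $\lambda_2=\bd-\nu$ with $\nu=\nu_0+o(\tau)$, and the Fiedler vector is unique up to scaling and equals
\[
u=u^z+\gamma u^{\one},\qquad\gamma=o(1/\ell).
\]
\end{theorem}

Thus the informative eigenvalue is close to $\lambda_0:=\bd-\nu_0=nq-V/\mu$. A node of low degree can push the Fiedler value of $L$ below $\lambda_0$. This alone does not imply that the signs are wrong, as the last example of Section~\ref{s:ex} shows. The following theorem supplies the implication.

\begin{theorem}\label{thm:obstruct}
Consider the unnormalized method in (R1), or in (R3) with $n(1-p)\to\infty$. Fix $\kappa>0$ and any $d_*\in[0,nq]$ with $nF(d_*)=O(1)$.
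\begin{enumerate}[(i)]
\item Whp, no eigenvector $u\perp\one$ of $L$ with eigenvalue at most $\min(d_*+1,\lambda_0-\kappa\tau)$ has $\sgn(u)=\pm z$.
\item Always $\lambda_2\le\dmin+1$. In (R1), $\lambda_2\le\lambda_0-c\tau$ whp on the event $\dmin\le nq-(1+\kappa)\sigma^2/\mu$.
\end{enumerate}
\end{theorem}

\subsection{Strong consistency}\label{s:strong}

The link between Theorem~\ref{thm:entry} and $\Lambda$ is that errors occur only at margins of order $\tau$.

\begin{lemma}\label{lem:margin}
Let $u$ be as in Theorem~\ref{thm:fiedler}, and fix $\omega>0$. The probability that some node has $N_i>\omega\tau$ and $z_iu_i\le0$ (and, in case (c), that the event of that case occurs) is at most $C\Lambda e^{-c\omega}+o(1)$. The constants $c,C$ do not depend on $\omega$.
\end{lemma}

In the next two theorems $0\le q<p\le1$ are arbitrary sequences.

\subsubsection*{Unnormalized spectral clustering}
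\begin{theorem}\label{thm:un}
\begin{enumerate}[(i)]
\item If $\Lambda+\Gamma\to0$, then $\Pun\to1$.
\item Suppose $n(1-p)\to\infty$. Then $\Pun\to1$ if and only if $\Lambda+\Gamma\to0$. If $\Lambda=O(1)$ and $\Gamma\to\infty$, then $\Pun\to0$.
\item Suppose $1-q=\Omega(\log^3n/n)$. Then $\Pun\to1$ if and only if $\Lambda\to0$.
\end{enumerate}
\end{theorem}

\subsubsection*{Normalized spectral clustering}
\begin{theorem}\label{thm:nor}
We have $\Pnor\to1$ if and only if $\Lambda\to0$. That is, normalized spectral clustering is strongly consistent whenever any estimator is.
\end{theorem}

\subsection{The critical window}\label{s:window}
\begin{theorem}\label{thm:window}
Suppose $\Lambda=O(1)$.
\begin{enumerate}[(i)]
\item If $n\min(p,1-q)/\log n\to\infty$, then
\[
\Pun=\exp(-e\Lambda-\Gamma/e)+o(1),\qquad\Pnor=\exp(-\sqrt e\,\Lambda)+o(1).
\]
If $n\min(p,1-q)/\log^3n\to\infty$, then moreover $\Gamma=\Lambda+o(1)$.
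\item If $np/\log n\to\alpha$ and $nq/\log n\to\beta>0$, then each method succeeds with probability
\[
\exp\Big(-\Lambda\,\EE\big[(\alpha/\beta)^{\lfloor\varsigma Z\rfloor/2}\big]\Big)+o(1),
\]
where $\varsigma$ is given for the two methods by
\[
\varsigma_{\mathrm{un}}^2=\frac{8\beta\sqrt{\alpha\beta}}{(\alpha-\beta)^2},\qquad\varsigma_{\mathrm{nor}}^2=\frac{\alpha}{\alpha+\beta}\,\varsigma_{\mathrm{un}}^2 .
\]
\end{enumerate}
\end{theorem}

For $t,\varsigma>0$ we have
\begin{equation}\label{eq:floor}
\EE e^{t\lfloor\varsigma Z\rfloor}=(1-e^{-t})\sum_{k\in\mathbb Z}e^{tk}\Phi(-k/\varsigma).
\end{equation}
Pairing $k$ with $-k$ shows that this is strictly increasing in $\varsigma$. So in both parts of the theorem, normalization strictly increases the limiting success probability when $\Lambda$ has a positive limit.

\section{Examples}\label{s:ex}

\paragraph{Logarithmic degrees.}
Let $p=\alpha_n\ell/n$ and $q=\beta_n\ell/n$, where $\alpha_n\to\alpha$, $\beta_n\to\beta$ and $\alpha>\beta>0$. By \eqref{eq:tilt} below and the local limit theorem,
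\[
\Lambda\sim\frac{n^{1-(\sqrt{\alpha_n}-\sqrt{\beta_n})^2/2}}{(1-\sqrt{\beta/\alpha})\,(2\pi\sqrt{\alpha\beta}\,\ell)^{1/2}} .
\]
Each method is therefore strongly consistent if and only if
\[
\big((\sqrt{\alpha_n}-\sqrt{\beta_n})^2-2\big)\log n+\log\log n\to\infty .
\]

\paragraph{Dense graphs.}
Let $p+q=1$ and $n(p-q)^2=2\ell-\log(4\pi\ell)+2x$, with $x$ fixed. By \eqref{eq:cramer} below, $\Lambda\to e^{-x}$. Hence
\[
\Pun\to\exp\big(-(e+e^{-1})e^{-x}\big),\qquad\Pnor\to\exp\big(-e^{1/2-x}\big).
\]

\paragraph{Nearly complete graphs.}
Let $p=1-\ell/n$ and $q=1-7\ell/n$. Then $\Lambda\le nb^n=n^{\sqrt7-3+o(1)}\to0$. A node misses $4\ell$ edges on average, and its degree is at most $nq$ when it misses at least $7\ell$. The usual Poisson tail estimate gives $\Gamma=n^{4-7\log(7/4)+o(1)}$, and this exponent exceeds $0.08$. So $\Pnor\to1$ and $\Pun\to0$.

The same separation occurs for every sequence $q$ with $\ell\ll n(1-q)\ll\ell^3$. Put $\omega_n=(\ell^3/(n(1-q)))^{1/2}$. As $p$ runs from $q$ to $1$, the value of $\Lambda$ moves continuously from at least $n/2$ to $nq^m\le1/n$. Choose $p$ with $\Lambda=1/\omega_n$. Then we are in (R1), and Lemma~\ref{lem:tails}(iv) gives $\Gamma\ge e^{c\omega_n}/\omega_n\to\infty$. Hence the order $\log^3n/n$ in Theorem~\ref{thm:un}(iii) cannot be lowered.

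\paragraph{Two cliques.}
Some hypothesis on $1-p$ is needed in Theorem~\ref{thm:un}(ii). Let $p=1$ and $q=1-3\ell/n$, so that $\Gamma=n^{5/2-3\log2+o(1)}\to\infty$. The complement graph is bipartite and whp connected. Its Laplacian $\bar L$ satisfies $L=nI-\bar L$ on $\one^\perp$. The matrix $\diag(z)\bar L\diag(z)$ is nonnegative and irreducible, so the Perron--Frobenius theorem gives $\Pun\to1$.

Up to passing to subsequences, the one case in which our theorems do not decide strong consistency is the unnormalized method with $n(1-p)=O(1)$, $n(1-q)\asymp\log n$, $\Lambda\to0$ and $\Gamma\not\to0$.

\section{Proofs}\label{s:proofs}

\subsection{Proofs for Section~\ref{s:conc}}

Let $\tilde\PP$ make $X$ and $Y$ independent $\Bin(m,\tilde p)$ variables. Comparing odds gives
\begin{equation}\label{eq:tilt}
\PP(X=x,Y=y)=b^ne^{t(x-y)}\,\tilde\PP(X=x,Y=y).
\end{equation}
For $x=y$ this holds whenever $b>0$, even if $t=\infty$.

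Next, let $U$ be a sum of independent Bernoulli variables with parameters at most $1/2$ and with $\EE U=O(\ell)$. The probabilities $\PP(U=k)$ are proportional to the elementary symmetric polynomials of the odds. This gives the first inequality below, and iterating it gives the second:
\begin{equation}\label{eq:poisshift}
\PP(U=k+1)\le\frac{C\ell}{k+1}\PP(U=k),\qquad\PP(U\le x+s)\le\Big(\frac{C\ell}s\Big)^s\PP(U\le x).
\end{equation}
Here $k,x\ge0$, and $s$ is an integer with $1\le s\le\ell$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:regimes}]
The bound $2\mu\le n\rho$ says that $p-q\le\rho$. Next,
\[
1-b=\tfrac12(\sqrt p-\sqrt q)^2+\tfrac12(\sqrt{1-q}-\sqrt{1-p})^2\le(p-q)^2/\rho .
\]
By the Chebyshev and Cauchy--Schwarz inequalities, $\tilde\PP(X=Y)\ge c(1+n\tilde p(1-\tilde p))^{-1/2}$. Hence $\Lambda=O(1)$ and \eqref{eq:tilt} force $b^n=O(n^{-1/2})$, so that $1-b\ge c\ell/n$. This gives $n\rho\le C\mu^2/\ell=C\mu\tau$.

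Outside (R0) we may assume $n\rho\asymp\mu\tau$, and then $(p-q)/\rho\asymp1/\tau$. If $\tau\to\infty$, this gives $p\sim q$, $1-p\sim1-q$ and $\sigma_p^2\sim\sigma_q^2\sim mp(1-q)\asymp n\rho$. If $\tau$ is bounded, then $n\rho\asymp\mu\asymp\ell$, and a subsequence lies in (R2) or (R3). There $\Lambda\ge n^{1-(\sqrt\alpha-\sqrt\beta)^2/2+o(1)}$, so $\sqrt\alpha-\sqrt\beta\ge\sqrt2$.
\end{proof}

Since $n\rho\le C\mu\tau$ and $\mu\ge c\ell$, Bernstein's inequality has the following consequence. For fixed $r$ and any deterministic $x$ with $\|x\|_\infty\le2$,
\begin{equation}\label{eq:bern}
\PP(|W_{i\cdot}x|>C\mu)\le n^{-r}.
\end{equation}
In (R0) we have $\tau\to\infty$, and $C\mu$ can be replaced by $o(\mu)$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:tails}]
(i) The claim for (R0) follows from \eqref{eq:bern}. In (R2) with $\beta>0$, Chernoff's bound gives $F(x\ell)\le n^{-J(x)+o(1)}$ for $0<x<(\alpha+\beta)/2$, where
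\[
J(x)=\frac{\alpha+\beta}2-x+x\log\frac{2x}{\alpha+\beta}.
\]
As in the proof of \cite[Lemma 3.4]{DLS}, put $r=\alpha/\beta>1$. Then
\[
J(\beta)=\tfrac12(\sqrt\alpha-\sqrt\beta)^2+\beta\big(\sqrt r-1-\log\tfrac{1+r}2\big)>1,
\]
because the last bracket vanishes at $r=1$ and is increasing. Continuity of $J$ proves the claim.

Let $\beta=0$. If $nq<1/2$, then $F(nq+\frac12)=F(0)\le\PP(X\le Y)$. Otherwise $k=\lfloor nq+\frac12\rfloor$ satisfies $1\le k\le2nq=o(\ell)$, and \eqref{eq:poisshift} gives
\[
F(k)\le(C\ell/k)^kF(0)=e^{o(m\sqrt{pq})}F(0).
\]
For $y=\lfloor m\sqrt{pq}/e\rfloor\to\infty$ we have $\PP(X=Y=y)\ge(m^2pq/y^2)^yF(0)\ge e^{2y}F(0)$, which is larger.

(ii) In (R1), $t\sim\mu/\sigma^2$. In (R2), $t\to\frac12\log(\alpha/\beta)$. Under $\tilde\PP$ the variable $N$ is centered, with variance $n\tilde p(1-\tilde p)\sim2\sigma_p\sigma_q\asymp\tau^2\ell$. By Cauchy--Schwarz, $\tilde\PP(N=k)\le\tilde\PP(N=0)$. By Lemma~\ref{lem:tools}(ii), $\tilde\PP(N=k)\sim\tilde\PP(N=0)\asymp1/\sigma$ for $k=O(\tau)$. Summing \eqref{eq:tilt} over $x\le y$ gives
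\[
\Lambda\sim nb^n\,\tilde\PP(N=0)/(1-e^{-t}),
\]
and both estimates of $\PP(N=k)$ follow. Finally, for $k=O(\tau)$,
\[
\PP(X=x\mid N=k)=\frac{\tilde\PP(X=x)\,\tilde\PP(Y=x-k)}{\tilde\PP(N=k)}\le C\,\tilde\PP(X=x).
\]

(iii) With probability at least $1-n^{-5}$ we have $|Y-mq|\le C\mu$. In both regimes $mq\gg\mu$ and $m\min(q,1-q)\ge c\mu\tau$. So for $y$ in this range,
\[
\frac{\PP(Y=y)}{\PP(Y=y-1)}=\frac{mq}y\cdot\frac{m-y+1}{m(1-q)}\le e^{C/\tau}.
\]
Condition on $X$ and sum over $y$.

(iv) Let $U$ be $X+Y$ or $X-Y$, with third cumulant $\kappa_3$. For $|s|\le1$,
\[
\psi(s):=\log\EE e^{-s(U-\EE U)}=\sigma^2s^2/2-\kappa_3s^3/6+O(\sigma^2s^4),\qquad|\kappa_3|\le\sigma^2 .
\]
The solution of $\psi'(s)=\mu$ satisfies $s\sim\mu/\sigma^2$, so $s\to0$ and $s\sigma\to\infty$. Under the law tilted by $e^{-sU}$, the variable $U$ is a shifted sum of independent Bernoulli variables, with mean $\EE U-\mu$ and variance $(1+o(1))\sigma^2$. Lemma~\ref{lem:tools}(ii) and a geometric sum give, for $y=O(\tau)$,
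\begin{equation}\label{eq:cramer}
\PP(U\le\EE U-\mu+y)\sim\frac{\sigma\,e^{y\mu/\sigma^2}}{\mu\sqrt{2\pi}}\exp\Big(-\frac{\mu^2}{2\sigma^2}-\frac{\kappa_3\mu^3}{6\sigma^6}+O\Big(\frac{\mu^4}{\sigma^6}\Big)\Big).
\end{equation}
The last exponent equals $\psi(s)-s\mu$ and does not depend on $y$. The third cumulant of $X+Y$ minus that of $X-Y$ is $2\sigma_q^2(1-2q)$. Also $\mu^4/\sigma^6=o(\mu^3/\sigma^4)$, $\mu^3/\sigma^4\asymp\ell/\tau$ and $\tau^2\asymp n\rho/\ell$. The claims follow.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:row}]
Dividing $x$ by $1+\|x\|_\infty$, we may assume $\|x\|_\infty\le1$. Take $s=c(\log\ell)/\tau$, with $c$ so small that $e^s\le\sqrt\ell$. Then
\[
\log\EE e^{\pm sW_{i\cdot}x}\le\rho\|x\|^2s^2e^s\le C\tau^2s^2\sqrt\ell\le\ell .
\]
By Markov's inequality, $|W_{i\cdot}x|\le(r+2)\ell/s$ with probability at least $1-n^{-r}$.
\end{proof}

We also apply Lemma~\ref{lem:row} to random vectors that are independent of row $i$. In that case we condition on the vector and restrict to the event that it satisfies the norm bound.

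Call an entry $A_{ij}$ \emph{rare} if $\rho=p$ and $A_{ij}=1$, or if $\rho\ne p$ and $A_{ij}=0$. An entry is rare with probability at most $\rho$, and $|W_{ij}|\le\rho$ unless it is rare. We will also use the identity
\begin{equation}\label{eq:square}
W_{ij}^2=(1-2A^*_{ij})W_{ij}+A^*_{ij}(1-A^*_{ij}).
\end{equation}

\begin{proof}[\bf Proof of Lemma~\ref{lem:good}]
(G1) Lemma~\ref{lem:tools}(i), applied to the graph of rare entries, bounds $\|W\|$ and hence $\|a\|$. Whp every row has at most $C\mu\tau$ rare entries, which bounds $\sum_j|W_{ij}|$. The bound on $\|a\|_\infty$ is \eqref{eq:bern}. Bernstein's inequality gives $\PP(a_j>\ell^{-1/4})\le4e^{-c\sqrt\ell}$, and Markov's inequality bounds the number of such $j$.

For the last sum, let $a'_j$ be computed as $a_j$ but without the entry $W_{ij}$, and let $a'_i=0$. Then $a'$ is independent of row $i$, and $|a_j-a_j'|\le2/\mu$ for $j\ne i$. By \eqref{eq:square} and Lemma~\ref{lem:row},
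\[
\sum_jW_{ij}^2a_j\le C\tau+\sum_jW_{ij}(1-2A^*_{ij})a'_j+\rho\|a'\|_1\le C\tau+o(\mu)+C\mu\tau\ell^{-1/2}.
\]

(G2) The variables $f^\top\Delta z$ and $f^\top Wz$ are centered, with variance $O(n\mu\tau)=o(n^2\tau^2)$. The sums $\mu^2\sum\phi_j^2$ and $\mu\delta^\top\phi$ have means $mV$ and $0$; in the second, the two communities cancel. Each of their terms is a product of two linear forms in one row of $W$, and has variance $O(\mu^2\tau^2)$. Two rows share one entry, so two terms have covariance $O(\rho)$. Both sums thus have variance $O(n\mu^2\tau^2)$, and Chebyshev's inequality applies. Finally, $\EE|\phi_j|^3\le(\EE\phi_j^4)^{3/4}\le C\ell^{-3/2}$.

(G3) The claim for (R0) follows from \eqref{eq:bern}. In the other regimes, for small $\epsilon$,
\begin{equation}\label{eq:weak}
\PP(N\le2\epsilon\mu)+F(d_*+2\epsilon\mu)\le n^{-1+1/200}.
\end{equation}
For the first term, use Lemma~\ref{lem:tails}(ii) in (R1). In (R2) apply \eqref{eq:poisshift} to $X$ given $Y$, and in (R3) apply it to $m-Y$ given $X$. For the second term, use Lemma~\ref{lem:tails}(iii) in (R1) and (R3), and \eqref{eq:poisshift} in (R2). In every case the shift by $2\epsilon\mu$ costs a factor of at most $n^{C\epsilon\log(1/\epsilon)}$. This proves \eqref{eq:weak}, and Markov's inequality bounds $|S|$.

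If $n\rho>n^{1/5}$, then $\tau\ge n^{0.09}$, so $|S|\le\tau n^{-1/20}$. By \eqref{eq:bern} conditionally on row $k$, we have $|(W^2)_{kl}|\le C\mu$ for all $k\ne l$. This proves both bounds.

Let $n\rho\le n^{1/5}$. Suppose $k,l\in S$, and replace the entries of rows $k$ and $l$ in columns $j,k,l$ by fresh independent copies. The new rows are independent of each other and of the replaced entries, and each of them lies in one of the events in \eqref{eq:weak}. A union bound of size $O(n^{1/100}(\rho+n\rho^2))=o(1)$ shows that whp
\begin{equation}\label{eq:apart}
\text{no entry in $S\times S$ is rare, and no row has two rare entries in the columns $S$.}
\end{equation}
So $\sum_{j\in S}|W_{ij}|\le1_{\{i\notin S\}}+\rho|S|$ and $|(W^2)_{kl}|\le\rho\sum_j(|W_{kj}|+|W_{lj}|)\le C\rho\mu\tau$.
\end{proof}

\subsection{Proofs for Section~\ref{s:pert}}

From now on we work on the event of Lemma~\ref{lem:good}.

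\begin{proof}[\bf Proof of Theorem~\ref{thm:entry}]
Write $u=u^f$. Define the dual norms $|x|_+=\|T^{1/2}x\|$ and $|x|_-=\|T^{-1/2}x\|$. By (H1), (G1) and (G3),
\begin{equation}\label{eq:norms}
|x|_-^2\le C\|x\|^2/\mu+C\|x_S\|^2/\tau,\qquad|W_{j\cdot}|_-^2\le C\tau\quad\text{for all }j.
\end{equation}
Fix $i$, and let $r=(W_{ij})_{j\ne i}$ and $G=(T'-W')^{-1}$. We have $0<\theta\le2$, so $T_j$ and $T_j'$ lie between $\uT_j$ and $C\uT_j$. By (H2), both $T-W$ and $\diag(T_i,T')-W$ dominate $cT$. Hence
\[
|Gx|_+\le C|x|_-,\qquad|(T-W)^{-1}x|_+\le C|x|_- .
\]
The Schur complement $\Sigma_i:=T_i-W_{ii}-r^\top Gr$ satisfies $\Sigma_i\ge cT_i$ and $\Sigma_i=T_i+O(\tau)$.

\emph{Step 1: Euclidean bounds.} We have $u-f=(T-W)^{-1}h$, where $h=(\mu I-T+W)f$. Since $d_0\le\bd$,
\begin{equation}\label{eq:source}
|\mu-T_j|+|h_j|\le C\mu(a_j+\ell^{-1/2}).
\end{equation}
Thus $|h|_-^2\le Cn\tau$ and $|u-f|_+^2\le Cn\tau$. The same argument gives $|v-f|_+^2\le Cn\tau$. The coordinates kept in $w^{(i)}$ have $T_j\ge c\mu$, and the other coordinates $j\ne i$ lie in $S$. So $\|w^{(i)}\|^2\le Cn/\ell$.

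Apply Lemma~\ref{lem:row} at $n^3$ equally spaced points of $\cI$. Between these points, use $\partial_\nu v=-G(\partial_\nu T')v$. This has norm at most $C\sqrt n/\tau$, because $\|G\|\le C/\tau$, $\|\partial_\nu T'\|\le C$ and $\|v\|\le C\sqrt n$. We obtain whp, for all $i$, $f$ and $\nu\in\cI$,
\begin{equation}\label{eq:rowuse}
|W_{i\cdot}w^{(i)}|=o(\mu)\,(1+\|w^{(i)}\|_\infty).
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2: proof of (i).} Let $y_j=(T_j-T_j')u_j$ for $j\ne i$. Then $|y_j|\le2|W_{ij}u_j|$, and $y_j=\theta W_{ij}u_j$ for $j\notin S$. The rows $j\ne i$ of $(T-W)u=\mu f$, and then row $i$, give
\begin{equation}\label{eq:cavity}
x:=(u_j)_{j\ne i}-v=G(ru_i-y),\qquad\Sigma_iu_i=\mu f_i+r^\top v-r^\top Gy .
\end{equation}
Moreover,
\begin{equation}\label{eq:Ri}
r^\top v=(Wf)_i+W_{i\cdot}w^{(i)}+R_i,\qquad|R_i|\le|W_{ii}|+\sum_{k\in S\setminus\{i\}}|W_{ik}|(|v_k|+1).
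\end{equation}

Put $K=1+\|Tu\|_\infty/\mu$ and $\zeta_i=\sum_{k\in S}|W_{ik}u_k|$. By (H1), $|u_j|\le CK$ off $S$ and $\|u\|_\infty\le C\ell K$. By (G3), $\zeta_i\le C\mu K$. Also $|y|_-\le C(\tau K+\zeta_i)/\sqrt\tau$. Therefore
\begin{equation}\label{eq:xy}
|r^\top Gy|\le C(\tau K+\zeta_i),\qquad\sqrt\tau\,|x|_+\le C(\tau|u_i|+\tau K+\zeta_i)\le C\mu K .
\end{equation}
For $j\ne i$ we have $T_j'v_j=T_ju_j-W_{ij}u_i-(W'x)_j$, which is $O(\mu K)$ by \eqref{eq:norms} and \eqref{eq:xy}. So
\begin{equation}\label{eq:vinf}
\|w^{(i)}\|_\infty\le CK,\qquad\|v\|_\infty\le C\ell K .
\end{equation}

First let $i\in S$. Then $\zeta_i+|R_i|\le C\tau n^{-1/20}\ell K$ by (G3), and \eqref{eq:rowuse}--\eqref{eq:vinf} give
\begin{equation}\label{eq:boot}
\Sigma_iu_i=\mu f_i+(Wf)_i+o(\mu K).
\end{equation}
The number $|\mu f_i+(Wf)_i|$ is $|N_i|$ or $|d_i-nq|$. So (H3) and (H1) imply $|u_i|=o(\mu K)$ for every $i\in S$.

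Now let $i\notin S$. By the last bound, (G3) and $\|u\|_\infty\le C\ell K$, we have $\zeta_i=o(\mu K)$. Both quantities in \eqref{eq:xy} are then $o(\mu K)$, and so is $|R_i|\le2+\tau+\zeta_i+|r|_-|x|_+$. Hence \eqref{eq:boot} holds for all $i$. It gives $K\le C+o(K)$, so $K\le C$. Together with Step~1, this proves (i). By \eqref{eq:source} and $\Sigma_j=T_j+O(\tau)$, it also gives
\begin{equation}\label{eq:local}
|u_j-f_j|\le Ca_j+o(1)\qquad(j\notin S).
\end{equation}

\emph{Step 3: proof of (ii).} Let $f=z$ and $H=\theta\Delta-W$. The floor is active only on $S$, so
\begin{equation}\label{eq:fixed}
\nu u=\mu z-Hu+e,\qquad\|e\|_1\le C\mu\ell|S| .
\end{equation}
We have $\|H(u-z)\|=o(\mu\sqrt{n/\ell})$. For $W$ this follows from $\|W\|=o(\mu)$. For $\Delta$, treat separately the at most $ne^{-c\sqrt\ell}$ nodes with $a_j>\ell^{-1/4}$, on which $|\delta_j(u_j-z_j)|\le C\mu\ell$. Also $\|Hz+\mu\phi\|=|\theta-\theta_0|\,\|\delta\|=o(\mu\sqrt{n/\ell})$. Therefore
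\begin{equation}\label{eq:first}
\|u-(\mu/\nu)z-\phi\|=o(\sqrt{n/\ell}).
\end{equation}
By \eqref{eq:first} and (G2), $\delta^\top u=o(n\tau)$ and $(Hz)^\top u=-nV/\mu+o(n\tau)$. Multiply \eqref{eq:fixed} by $z^\top$ and by $\one^\top$, using $H\one=(\theta-1)\delta$. This gives $\nu z^\top u=n\nu_0+o(n\tau)$ and $\nu\one^\top u=o(n\tau)$. Since $B\one$ is $\one$ or $\one+\delta/\bd$, and $\bd\ge\mu$, part (ii) follows.

\emph{Step 4: proof of (iii).} For $i\in S$ we have $R_i=o(\tau)$ and $|y|_-\le C\sqrt\tau$. It remains to evaluate $r^\top Gy$. Write $\mu Gr=r+G(\mu I-T'+W')r$. By \eqref{eq:norms}, \eqref{eq:source}, (G1) and (G3),
\[
|(\mu I-T'+W')r|_-^2\le C\mu\sum_jW_{ij}^2(a_j+\ell^{-1/2})^2+C\mu\tau^2+C|S|\mu^2\tau n^{-1/10}=o(\mu^2\tau).
\]
Hence $r^\top Gy=r^\top y/\mu+o(\tau)$. By \eqref{eq:local}, (G1) and (G3), $r^\top y=\theta\sum_jW_{ij}^2z_j+o(\mu\tau)$. Finally,
\begin{align*}
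z_i\sum_jW_{ij}^2z_j&=(1-2p)X_i+mp^2-(1-2q)Y_i-mq^2\\
&=(1-p-q)N_i-(p-q)\delta_i,
\end{align*}
and $p-q=2\mu/n=o(\tau)$. So $r^\top Gy=O(|N_i|/\mu)+o(\tau)$. Substitute this in \eqref{eq:cavity}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fiedler}]
\emph{Step 1: the hypotheses.} On $\cI$ we have $\lambda=\bd-\nu\le\lambda_0+c\tau$, where $c$ may be taken as small as we wish. For the unnormalized method this gives the second half of (H1). Put $M=\uT^{-1/2}W\uT^{-1/2}$. Under (H1), the blocks $M_{SS}$ and $M_{S^cS^c}$ have norm $o(1)$, by (G3) and (G1). So (H2) reduces to a bound on $\|M_{S^cS}\|$. There are four situations.

\emph{Normalized method, except (R2) with $\beta=0$.} Whp $\dmin\ge c\bd$. This follows from \eqref{eq:bern} in (R0), from $\mu=o(\bd)$ in (R1) and (R3), and from Lemma~\ref{lem:tails}(i) in (R2). Thus $\uT_j=\theta(d_j-1)\ge c\mu$ for all $j$, and (H1)--(H3) follow.

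\emph{Unnormalized method in cases (a) and (b), except (R2) with $\beta=0$.} By \eqref{eq:bern} and Lemma~\ref{lem:tails}(i),(iii), whp $\dmin\ge nq+\omega_n\tau$ for some $\omega_n\to\infty$. Thus $\uT_j\ge\omega_n\tau/2$. This gives (H1), (H3) and $\|M_{S^cS}\|^2\le C/\omega_n$.

\emph{Either method in (R2) with $\beta=0$.} Here $\Lambda\to0$, so whp $\dmin>nq+\frac12$ by Lemma~\ref{lem:tails}(i). For the unnormalized method, $\uT_k\ge\max(d_k-nq-\frac54,\frac14)$. For the normalized method, $\theta\to1$ and $\uT_k\ge d_k/4$. As $nq=o(\mu)$, in both cases (H1) holds and $d_k+nq=o(\mu\uT_k)$. This gives (H3). Since $(W^2)_{kk}\le d_k+np^2$, (G3) and Gershgorin's theorem give
\[
\|\uT_S^{-1/2}(W^2)_{SS}\uT_S^{-1/2}\|=o(\mu).
\]
So $\|M_{S^cS}\|=o(1)$.

\emph{Case (c).} Here $V\sim2\sigma^2$ and $\tau\to\infty$, so $\uT_j\ge(1+\kappa/2)\sigma^2/\mu$ for all $j$. This gives (H1) and (H3). For a large constant $\omega$, let $S_0=\{k:d_k\le nq+\omega\tau\}$. Then $\|M_{S^c,S\setminus S_0}\|^2\le C/\omega$, and $\EE|S_0|=O(1)$ by Lemma~\ref{lem:tails}(iv). By \eqref{eq:square} and (G1),
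\begin{equation}\label{eq:rownorm}
(W^2)_{kk}=\sigma^2+O(\mu)\qquad\text{for all }k.
\end{equation}
For a unit vector $x$ supported on $S_0$, (G1) and (G3) now give
\[
\sum_{j\notin S}\frac{(Wx)_j^2}{\uT_j}\le\frac{\|Wx\|^2}\mu+\frac C\mu\sum_{k\in S_0}\sum_j(a_j+\ell^{-1/2})W_{jk}^2\le\frac{\sigma^2}\mu+o(\tau)|S_0| .
\]
Hence whp $\|M_{S^cS}\|^2\le(1+\kappa/2)^{-1}+C/\omega+o(1)$. This is bounded away from $1$ for large $\omega$.

\emph{Step 2: the eigenpair.} By Theorem~\ref{thm:entry}, $\one^\top Bu^{\one}\sim n$, and so
\[
\gamma(\nu):=-\frac{\one^\top Bu^z}{\one^\top Bu^{\one}}=o(1/\ell).
\]
The vector $u=u^z+\gamma u^{\one}$ satisfies $\one^\top Bu=0$. By \eqref{eq:pencil}, $(L-\lambda B)u$ equals $\mu(1-z^\top u/n)z$ plus a multiple of $\one$. That multiple vanishes, because $\one^\top(L-\lambda B)u=0$.

The function $z^\top u/n=\nu_0/\nu+o(1/\ell)$ is continuous on $\cI$. It therefore equals $1$ at some $\nu=\nu_0+o(\tau)$, and there $Lu=\lambda Bu$. On $\{\one,z\}^\perp$, the quadratic form of $L-\lambda B$ is that of $T-W$, which is positive definite. So $(L,B)$ has at most two eigenvalues that are at most $\lambda$, counted with multiplicity. Their eigenvectors are $\one$ and $u$.
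\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:obstruct}]
(i) We first show that the sign condition limits the size of $u$ on $S$, and then that this forces $\lambda=\lambda_0+o(\tau)$. Let $S_0=\{k:d_k\le d_*+\omega\tau\}\subset S$, where $\omega$ is a large constant. By Lemma~\ref{lem:tails}(iii), $\EE|S_0|=O(1)$. So it suffices to argue on the event $|S_0|\le C_1$, for an arbitrary constant $C_1$.

For $k\in S_0$, let $\Psi_k$ be the set of $j\notin S$ for which $A_{jk}$ is rare and $z_jz_kW_{jk}<0$. These are neighbors in the other community if $\rho=p$, and non-neighbors in the same community otherwise. They satisfy $z_jz_kW_{jk}\le-1/2$. We claim that whp, uniformly in $k\in S_0$ and $l\in S\setminus\{k\}$,
\begin{equation}\label{eq:Psi}
|\Psi_k|/\tau^2\to\infty,\qquad\Big|\sum_{j\in\Psi_k}W_{jl}\Big|\le n^{-1/20}|\Psi_k| .
\end{equation}
In (R1), (G1) gives $|\Psi_k|\ge c\mu\tau=c\tau^2\ell$. In (R3), $|\Psi_k|=m-X_k$ by \eqref{eq:apart}, and Harris's inequality gives
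\[
\PP\big(k\in S_0,\ m-X_k\le\tfrac12m(1-p)\big)\le\PP(k\in S_0)\,e^{-m(1-p)/8}=o(1/n).
\]
The second bound in \eqref{eq:Psi} follows from \eqref{eq:apart} if $n\rho\le n^{1/5}$. Otherwise $\tau\ge n^{0.09}$, and the sum is at most $C\mu+|S|$ by \eqref{eq:bern}, applied conditionally on row $k$. This proves the claim.

Suppose that $u\perp\one$ is an eigenvector with $\sgn(u)=z$ and eigenvalue $\lambda\le d_*+1$. Scale it so that $z^\top u=n$. Then
\begin{equation}\label{eq:eig}
(D-\lambda I)u=Wu+\mu z .
\end{equation}
Put $Q=\|u_S\|+\sqrt{n\ell}$. Off $S$ we have $d_j-\lambda\ge\epsilon\mu/2$, so \eqref{eq:eig} gives
\[
\|u_{S^c}\|\le CQ/\sqrt\ell,\qquad\|Wu_{S^c}\|\le C\tau Q .
\]
The rows in $S\setminus S_0$ then give $(\omega\tau-1)\|u_{S\setminus S_0}\|\le C\tau Q$, by (G3). For large $\omega$ it follows that $Q\le2\|u_{S_0}\|+2\sqrt{n\ell}$.

Let $k\in S_0$. Multiply row $j$ of \eqref{eq:eig} by $z_j$ and average over $j\in\Psi_k$. The left side is nonnegative, and $z_j$ is constant on $\Psi_k$. By \eqref{eq:Psi},
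\[
0\le\mu-\tfrac12|u_k|+n^{-1/20}|S|^{1/2}Q+C\tau Q|\Psi_k|^{-1/2}.
\]
So $|u_k|\le2\mu+o(Q)$. Since $\mu^2\asymp n\rho\ell\le n\ell$, we conclude that $Q\le C\sqrt{n\ell}$.

Multiplying \eqref{eq:eig} by $z^\top$ gives $n(\nu-\mu)=\mu\phi^\top u$, where $\nu=\bd-\lambda$. Here
\[
|\phi^\top u|\le\|\phi\|\,\|u_{S^c}\|+C|S|^{1/2}Q\le Cn/\sqrt\ell .
\]
So $\nu$ lies in the deterministic interval
\[
\cI=\{\nu:\ |\nu-\mu|\le C\sqrt{\mu\tau},\ \ \bd-\nu\le d_*+1\}.
\]
Use Theorem~\ref{thm:entry} on this interval, with the floor $d_0=d_*+\epsilon\mu/2$. Its hypotheses hold because $\uT_j\ge\epsilon\mu/2-1$ for all $j$. With $R=\diag((d_0-d_j)_+)$, equation \eqref{eq:eig} reads $(T-W)u=\mu z+Ru$. Taking the inner product with $u^z$ gives
\[
|n-z^\top u^z|=|(u^z)^\top Ru|/\mu\le C\ell|S|^{1/2}Q=o(n/\ell).
\]
By Theorem~\ref{thm:entry}(ii), $\nu=\nu_0+o(\tau)$. Hence $\lambda>\lambda_0-\kappa\tau$.

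(ii) The first bound is Fiedler's \cite{Fie}: the test vector $e_k-\one/n$ gives $\lambda_2\le nL_{kk}/(n-1)\le d_k+1$.

For the second, let $k$ have minimum degree. Let $r$ be row $k$ of $W$ with its diagonal entry set to zero, and put $x=e_k+r/\mu$ and $H=\Delta-W$. By (G1) and \eqref{eq:rownorm},
\begin{align*}
x^\top Hx&=\delta_k-2\sigma^2/\mu+o(\tau)\le-\mu-(3+\kappa)\sigma^2/\mu+o(\tau),\\
\|x\|^2&=1+\sigma^2/\mu^2+o(1/\ell).
\end{align*}
Let $x_\perp$ be the projection of $x$ on $\one^\perp$. By \eqref{eq:pencil}, $x_\perp^\top Lx_\perp=x^\top Lx\le\bd\|x_\perp\|^2+x^\top Hx$. Since $x^\top Hx<0$,
\[
\lambda_2\le\bd+\frac{x^\top Hx}{\|x\|^2}\le nq-(2+\kappa)\frac{\sigma^2}\mu+o(\tau)=\lambda_0-\kappa\frac{\sigma^2}\mu+o(\tau).\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{s:strong}}

For a set $I$ of bounded size, let $\phi^I$ be defined as $\phi$ after the rows and columns of $W$ in $I$ have been set to zero. By (G1), $\|\phi^I-\phi\|\le C$. Let $\Pi$ be the orthogonal projection on $\{\one,z\}^\perp$, which subtracts the mean on each community.

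\begin{proof}[\bf Proof of Lemma~\ref{lem:margin}]
By Theorem~\ref{thm:entry}(i), nodes outside $S$ have $z_i\Sigma_iu_i=N_i+o(\mu)>0$. This settles (R0). The parameter $\nu$ of the Fiedler vector depends on row $i$. We therefore work uniformly over a deterministic interval $\cI_0\ni\nu_0$ of length $o(\tau)$ that contains it.

\emph{Step 1: the leave-one-out vectors.} Take $f=z$ and $w=w^{(i)}$. We claim that whp, for all $i$ and $\nu\in\cI_0$,
\begin{equation}\label{eq:wprop}
\begin{gathered}
\|w\|_\infty\le C,\qquad\|w\|^2\le Cn/\ell,\qquad\|\partial_\nu w\|\le C\sqrt n/\mu,\\
|\one^\top w|+|z^\top w|=o(n/\ell),\qquad\|w-\phi^{\{i\}}\|=o(\sqrt{n/\ell}).
\end{gathered}
\end{equation}
In (R2) and (R3) we claim in addition that, for any fixed $k\ge2$,
\begin{equation}\label{eq:profile}
\#\{j:|w_j|>2\ell^{-1/8}\}\le C_kn\ell^{-k/8}.
\end{equation}

The first two bounds were shown in the proof of Theorem~\ref{thm:entry}. For the third, \eqref{eq:norms} and \eqref{eq:vinf} give $|\partial_\nu v|_+\le C|v|_-\le C\sqrt{n/\mu}$. By \eqref{eq:xy} and (G3),
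\begin{equation}\label{eq:wu}
\|w-(u^z-z)\|\le n^{1/10}.
\end{equation}
So the last two bounds in \eqref{eq:wprop} follow from Step~3 of that proof.

In (R2) and (R3), the Riesz--Thorin theorem and (G1) show that $W$ has operator norm at most $C\ell^{1-1/k}=o(\mu)$ with respect to the $k$-norm. Take $k$-norms on $S^c$ in the equation $T(u^z-z)=W(u^z-z)+h$. With \eqref{eq:source}, (G1), (G3) and $\|u^z\|_\infty\le C\ell$, this gives $\|u^z-z\|_k\le C_kn^{1/k}\ell^{-1/4}$. Now \eqref{eq:profile} follows from \eqref{eq:wu}.

Let $\mathcal W_i$ be the event that $T'-W'$ is invertible on $\cI_0$ and that these bounds hold. It is independent of row $i$. Put $\xi_i(\nu)=z_iW_{i\cdot}\Pi w^{(i)}(\nu)$. Inserting $\Pi$ changes $W_{i\cdot}w$ by $o(\tau)$, and $\gamma\Sigma_iu_i^{\one}=o(\tau)$. So for $i\in S$,
\begin{equation}\label{eq:field}
z_i\Sigma_iu_i=(1+O(1/\mu))N_i+\xi_i(\nu)+o(\tau).
\end{equation}
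A misclassified node with $N_i=k>\omega\tau$ must therefore have $\inf_{\cI_0}\xi_i\le-k/2$.

\emph{Step 2: a conditional tail bound.} Complementing row $i$ and exchanging the two communities replaces $(X_i,Y_i)$ by $(m-Y_i,m-X_i)$. This preserves $N_i$ and changes $\xi_i$ at most by a sign. So in the remaining computation we may assume $\rho=p$.

Condition on the entries outside row and column $i$, on the event $\mathcal W_i$. Condition also on $X_i=y+k$ and $Y_i=y$, where we may assume $2y+k\le C\mu\tau$. Then $\xi_i(\nu)$ is the sum of two independent samples, drawn without replacement from centered populations. Lemma~\ref{lem:tools}(iii) gives
\[
\log\EE e^{s\xi_i(\nu)}\le(2y+k)\frac{s^2}m\sum_j(\Pi w)_j^2e^{|s(\Pi w)_j|}\le C(2y+k)\frac{s^2}\ell .
\]
The last step holds for $s=O(1/\tau)$ by \eqref{eq:wprop}. In (R2) and (R3) it holds for $s=O(\log\ell)$, by \eqref{eq:profile} with a large enough exponent. The same lemma gives $\EE(\partial_\nu\xi_i)^2\le C(2y+k)/\mu^2\le C/\ell$. For $s>0$,
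\[
\sup_{\cI_0}e^{-s\xi_i}\le e^{-s\xi_i(\nu_0)}+s\int_{\cI_0}|\partial_\nu\xi_i|\,e^{-s\xi_i}\,d\nu .
\]
In the stated ranges $s\tau/\sqrt\ell\to0$. So the Cauchy--Schwarz and Markov inequalities give the conditional bound
\begin{equation}\label{eq:sup}
\PP\Big(\inf_{\cI_0}\xi_i\le-\frac k2\Big)\le2\exp\Big(-\frac{sk}2+C(2y+k)\frac{s^2}\ell\Big).
\end{equation}

\emph{Step 3: summation.} In (R1) take $s=4t$. Then \eqref{eq:sup} is at most $Ce^{-2tk}$. By Lemma~\ref{lem:tails}(ii), the union bound over $i$ and $k$ is at most
\[
C\Lambda(1-e^{-t})\sum_{k>\omega\tau}e^{-tk}\le C\Lambda e^{-c\omega}.
\]

In (R2) and (R3), where $t$ may be unbounded, let $t_y=\log(C_2\ell/(y+1))$. For large $C_2$ we have $t_y\ge1$, and $\PP(X=y+k)\le e^{t_yk}\PP(X=y)$ by \eqref{eq:poisshift}. Take $s=8t_y$. Since $yt_y^2\le C\ell$ and $t_y=o(\ell)$, the bound \eqref{eq:sup} is at most $Ce^{-3t_yk}$. The union bound is then at most
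\[
Cn\sum_y\PP(X=Y=y)\sum_{k>\omega\tau}e^{-2k}\le C\Lambda e^{-c\omega}.\qedhere
\]
\end{proof}

\subsubsection*{Unnormalized spectral clustering}
\begin{proof}[\bf Proof of Theorem~\ref{thm:un}]
(i) We are in case (a) of Theorem~\ref{thm:fiedler}. Take $\omega=1$ in (R0) and (R1). In (R2) and (R3), take $\omega$ so small that $\omega\tau<1$. By \eqref{eq:bern} and Lemma~\ref{lem:tails}(ii), the expected number of nodes with $N_i\le\omega\tau$ is $O(\Lambda)+o(1)$. By Lemma~\ref{lem:margin}, whp no other node is misclassified.

(ii) By Theorem~\ref{thm:MNS} we may assume $\Lambda=O(1)$. Pass to a subsequence with $\Gamma\ge c$. By Lemma~\ref{lem:tails}(i), either $\Gamma\le\Lambda$, or we are in (R1) or (R3). The first alternative is impossible when $\Lambda\to0$ or $\Gamma\to\infty$, and these are the only two cases we need.

Lemma~\ref{lem:tails}(iii) gives $nF(\lambda_0-\tau-1)\ge c\Gamma$. By the same lemma, we can choose $d_*\le\lambda_0-\tau-1$ with $K\le nF(d_*)\le CK$ for a constant $K>0$. If $\Gamma\to\infty$, then $K$ can be arbitrarily large.

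Condition on the edge between two given nodes. This shows that both have degree at most $d_*$ with probability at most
\[
F(d_*)^2+(1-q)\big(F(d_*+1)^2-F(d_*)^2\big)=(1+o(1))F(d_*)^2 .
\]
Here we used $\tau\to\infty$ in (R1) and $q\to1$ in (R3). The second moment method gives $\PP(\dmin\le d_*)\ge K/(K+1)-o(1)$. On this event the method fails whp, by Theorem~\ref{thm:obstruct}. Both assertions follow.

(iii) It suffices to show that $\Lambda\to0$ implies $\Gamma\to0$. The hypothesis excludes (R3), and Lemma~\ref{lem:tails}(i) covers (R0) and (R2). In (R1), pass to a subsequence on which either $n\rho\ge c\ell^3$ or $n\rho=o(\ell^3)$. In the second case $\rho=p$, so $q\to0$. In both cases Lemma~\ref{lem:tails}(iv) gives $\Gamma=O(\Lambda)$.
\end{proof}

\subsubsection*{Normalized spectral clustering}
\begin{proof}[\bf Proof of Theorem~\ref{thm:nor}]
Necessity is Theorem~\ref{thm:MNS}. If $\Lambda\to0$, then case (a) of Theorem~\ref{thm:fiedler} applies with no condition on $\Gamma$, and the proof of Theorem~\ref{thm:un}(i) goes through unchanged.
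\end{proof}

\subsection{Proofs for Section~\ref{s:window}}

In this subsection the regime is (R1), or (R2) with $\beta>0$, unless stated otherwise. Put
\[
\varsigma_n^2=2\sigma_p\sigma_qV/\mu^2\asymp\tau^2,\qquad\Xi_i=N_i+z_iW_{i\cdot}\phi^{\{i\}}.
\]

\begin{lemma}\label{lem:poisson}
Fix $\omega>0$ and $\eta\in\mathbb R$, and let $\mathcal B_i=\{N_i\le\omega\tau,\ \Xi_i\le\eta\tau\}$. The probability that no $\mathcal B_i$ occurs is $e^{-\pi(\omega,\eta)}+o(1)$, where
\[
\pi(\omega,\eta)=\Lambda(1-e^{-t})\sum_{k\le\omega\tau}e^{tk}\,\Phi\Big(\frac{\eta\tau-k}{\varsigma_n}\Big).
\]
In (R1) with $\Gamma=O(1)$, let $y=O(\tau)$. The probability that no $\mathcal B_i$ occurs and that $\dmin>nq+y$ is $\exp(-\pi(\omega,\eta)-\Gamma e^{y\mu/\sigma^2})+o(1)$.
\end{lemma}

\begin{proof}
\emph{One row.} Replace $\phi^{\{i\}}$ by a deterministic vector $\phi'$ that is within distance $C$ of a realization of $\phi$ satisfying (G2). On each community $\phi'$ has mean $o(1/\ell)$. Condition on $N_i=k=O(\tau)$, so that $X_i$ and $Y_i$ are $m\tilde p+O_P(\sigma)$.

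Given such $X_i$ and $Y_i$, the variable $W_{i\cdot}\phi'$ has mean $o(\tau)$ and variance
\[
(1+o(1))\,n\tilde p(1-\tilde p)V/\mu^2\sim\varsigma_n^2 .
\]
It is asymptotically normal, because for each community the error in Lemma~\ref{lem:tools}(iii) is $O(\ell^{1/4}/\sigma)=o(1)$. Summing over $k$ with Lemma~\ref{lem:tails}(ii) gives $n\PP(\mathcal B_i)=\pi+o(1)$, where $\pi=\pi(\omega,\eta)$.

For the second statement, we enlarge $\mathcal B_i$ by the event $\{d_i\le nq+y\}$. Given $N_i=k=O(\tau)$, we have $d_i=n\tilde p+O_P(\sigma)$, and in (R1) $n\tilde p-nq\sim\mu\gg\sigma$. So the two events overlap with probability $o(1/n)$. By Lemma~\ref{lem:tails}(iv), the enlargement adds $\Gamma e^{y\mu/\sigma^2}$ to $\pi$.

These asymptotics do not change if the threshold $\eta\tau$ moves by $o(\tau)$. In (R1) the same is true for the other two thresholds.

\emph{Several rows.} Fix a set $I$ of $r$ nodes. For $i\in I$,
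\[
W_{i\cdot}(\phi^{\{i\}}-\phi^I)=\sum_{l\in I\setminus\{i\}}\Big(W_{il}\phi^{\{i\}}_l+\frac1\mu\sum_{j\notin I}W_{ij}W_{jl}(z_l-\theta_0z_j)\Big).
\]
Outside an event of probability $O(n^{-r-1})$, we have $\phi_l^{\{i\}}=O(1)$ and the inner sums are $O(\mu)$, by \eqref{eq:bern}. In (R2) the inner sums are even $o(\mu)$, by Lemma~\ref{lem:row}.

Now replace the $I\times I$ block of the $r$ rows by $r^2$ fresh independent entries, and replace each $\phi^{\{i\}}$ by $\phi^I$. In (R1) this changes $N_i$, $d_i$ and $\Xi_i$ by $O(1)=o(\tau)$.

In (R2), if the old and new blocks are both zero, then $N_i$ is unchanged and $\Xi_i$ changes by $o(1)$. The contrary event has probability $O(\ell/n)$ and is independent of the other entries. The $r$ margins computed outside $I$ are all at most $\omega\tau+r$ with probability $O(n^{-r})$. So the contrary event contributes $o(n^{-r})$ to the joint probability.

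The new rows are independent of each other and of $\phi^I$. Given $\phi^I$, their joint probability is always $O(n^{-r})$, and whp the one-row computation applies to $\phi^I$. Hence
\[
\PP\Big(\bigcap_{i\in I}\mathcal B_i\Big)=(\pi^r+o(1))\,n^{-r},
\]
uniformly in $I$. The method of factorial moments, along subsequences on which $\pi$ converges, completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:window}]
Under the hypothesis of (i), the regime is (R0) or (R1). The comparison of $\Gamma$ with $\Lambda$ follows from Lemma~\ref{lem:tails}(i),(iv). Theorems~\ref{thm:un} and~\ref{thm:nor} settle (R0), and also the unnormalized method when $\Gamma\to\infty$. Cases (b) and (c) of Theorem~\ref{thm:fiedler} remain.

Fix $\omega,\eta>0$. Condition as in Step~2 of the proof of Lemma~\ref{lem:margin}. By \eqref{eq:wprop} and Lemma~\ref{lem:tools}(iii), the conditional $L^2$ norm of $\sup_{\cI_0}|\xi_i-z_iW_{i\cdot}\Pi\phi^{\{i\}}|$ is at most
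\[
C\sqrt{\mu\tau/n}\;\|w^{(i)}(\nu_0)-\phi^{\{i\}}\|+C|\cI_0|/\sqrt\ell=o(\tau).
\]
The expected number of nodes with $N_i\le\omega\tau$ is $O(1)$. So, by Markov's inequality, whp this supremum is $o(\tau)$ for all of them. Removing $\Pi$ costs $o(\tau)$, by (G1) and (G2). By Lemma~\ref{lem:tails}(ii), whp no margin is below $-\tau\sqrt\ell$. Thus \eqref{eq:field} becomes
\[
z_i\Sigma_iu_i=\Xi_i+o(\tau)\qquad\text{whenever }N_i\le\omega\tau .
\]
Nodes outside $S$ have $z_iu_i>0$, so success means that $z_iu_i>0$ for all $i$.

In case (b), Lemmas~\ref{lem:margin} and~\ref{lem:poisson} place the success probability between
\[
e^{-\pi(\omega,\eta)}-Ce^{-c\omega}-o(1)\qquad\text{and}\qquad e^{-\pi(\omega,-\eta)}+o(1).
\]
Let $n\to\infty$, then $\eta\to0$, and then $\omega\to\infty$. By \eqref{eq:floor}, the success probability is $\exp(-\Lambda\,\EE e^{t\lfloor\varsigma_nZ\rfloor})+o(1)$.

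In case (c), the same argument shows that the probability of success together with $\dmin>nq-(1-\kappa)\sigma^2/\mu$ is
\[
\exp\big(-\Lambda\,\EE e^{t\lfloor\varsigma_nZ\rfloor}-\Gamma e^{-1+\kappa}\big)+o(1).
\]
On the event $\dmin\le nq-(1+\kappa)\sigma^2/\mu$ the method fails whp, by Theorem~\ref{thm:obstruct} with $d_*=nq$. By Lemma~\ref{lem:tails}(iv), the remaining values of $\dmin$ have probability at most $\Gamma(e^{-1+\kappa}-e^{-1-\kappa})+o(1)$. Letting $\kappa\to0$ produces the term $\Gamma/e$.

It remains to evaluate the constants. In (R1), $t\to0$ and $t^2\varsigma_n^2\sim V/\sigma^2$, so
\[
\EE e^{t\lfloor\varsigma_nZ\rfloor}=e^{V/(2\sigma^2)}+o(1).
\]
The ratio $V/\sigma^2$ tends to $2$ for the unnormalized method. It tends to $1$ for the normalized method, because $\theta_0=\mu/\bd\to0$. This proves (i).

In (R2), $e^t\to\sqrt{\alpha/\beta}$, $2\sigma_p\sigma_q\sim\sqrt{\alpha\beta}\,\ell$ and $\mu\sim(\alpha-\beta)\ell/2$. By \eqref{eq:phi}, $V/\ell$ tends to $2\beta$ for the unnormalized method and to $2\alpha\beta/(\alpha+\beta)$ for the normalized method. This proves (ii).
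\end{proof}

\end{document}
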